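# What Can Be Learned from Intermittent and Heterogeneous Linear Measurements with Adversarial Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

A server hears from one of $N$ workers at a time. An honest worker reports its own linear projection of a fresh sample of a random vector $X$, and up to $m$ workers are adversarial. Earlier work estimates the mean of $X$ in this model. We determine what else can be learned when $X$ has an arbitrary distribution on the unit ball of $\mathbb R^d$ and no worker sees all of $X$.

A weakly continuous statistic can be estimated consistently if and only if it is a function of certain explicit polynomial moments. There are finitely many of these unless some direction is measured by $2m+1$ workers. For every observation matrix, the worst-case minimax excess risk over losses with $s$ bounded derivatives in the data is $\Theta(\kappa^{-s})$, once the number $n$ of reports exceeds a fixed power of $N$. Here $\kappa$ is a polynomial degree determined by the matrix, $m$ and $n$; the power and the constants depend only on $d$ and $s$. For the best scalar measurements and $m\le0.49N$,
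$$1/\kappa=\Theta\big(N^{-1/(d-1)}+(m/N)^{1/(d-1)}/\log n\big).$$
A constant fraction of adversaries therefore forces a logarithmic rate. If the measurement directions are spread out, the expectation of a Lipschitz function can be estimated at a polynomial rate only if the function is real analytic inside the ball. Lastly, polynomial rates return, on an explicit design, when two workers can measure the same sample. Our estimators are not claimed to be computationally efficient.

## 1 Introduction

In many distributed systems, each worker observes a different part of the data and reports when it can. A monitor in network tomography sees the total delay along one path [Vardi, 1996, Tsang et al., 2003], and a party in vertical federated learning (VFL) sees some of the features. The usual defenses against adversarial workers fit such systems poorly. Robust aggregation [Blanchard et al., 2017] compares workers that compute nearly the same quantity, and heterogeneity leaves it with an error floor [Karimireddy et al., 2022]. Exact methods need redundancy among the workers' gradients or cost functions [Chen et al., 2018, Gupta and Vaidya, 2020].

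A different approach uses redundancy in the measurements themselves. Following Fawzi et al. [2014], Ganesh et al. [2023] let worker $i$ sample $a_i^\top X$ and gave an asynchronous algorithm that recovers $\mathbb EX$ despite adversaries. Thoppe et al. [2024], our starting point, proved an $O(1/\sqrt n)$ rate for it, and Roy et al. [2026] refined the analysis. Halder et al. [2025] found the linear functionals that remain recoverable for an arbitrary matrix. All these results concern the mean. Paul et al. [2026] treat general objectives, but their workers return directional derivatives of the full objective, which a worker who sees only $a_i^\top X$ generally cannot compute.

Thoppe et al. [2024] close by proposing to carry their approach from estimation to machine learning. We ask how far any method can be carried in their measurement model, and obtain four answers.

1. We characterize the continuous statistics, and the smooth strongly convex learning problems, that can be solved exactly (Theorem 2.1 and Corollary 2.2).
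2. We find the order of the optimal excess risk for every observation matrix, and for the best matrix, when $n$ is at least a power of $N$ (Theorems 2.3 and 2.4).
3. For spread-out measurements, we bound the error for each individual Lipschitz function in terms of its approximation by polynomials of degree $\Theta(\log n)$ (Theorem 2.5).
4. We show that synchronizing just two workers at a time restores polynomial rates (Theorem 2.6).

For the mean, sporadic data contributes a factor $\sqrt N$ to the bound of Thoppe et al. [2024]. For general Lipschitz losses, sporadic data together with a constant fraction of adversaries makes the sample size exponential in the inverse accuracy.

Several ingredients are classical. Without adversaries, the relation between finitely many projections, moments and resolution was studied by Rényi [1952], Logan [1975], Lin and Pinkus [1993], and Khalfin and Klebanov [1994]. Tomography with a known missing range of angles is severely ill-conditioned [Davison, 1983], and our logarithmic rate arises because adversaries can create such a range without revealing where it is. Polynomial approximation is a standard tool in functional estimation [Cai and Low, 2011]. Intersecting over all deletions of $2m$ rows is due, for linear functionals, to Halder et al. [2025].

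## 2 Setup, algorithm, and main results

**Setup**: There are $N>2m$ workers. A fixed, unknown set $\mathcal A$ of at most $m$ of them is adversarial. We assume the following throughout.

$\mathcal A_1$. ***Data***: $X$ has an unknown law $P$ in the set $\mathcal P$ of all probability measures on the closed unit ball $B\subset\mathbb R^d$, where $d\ge2$.

$\mathcal A_2$. ***Observations***: Worker $i$ has a known subspace $V_i\subset\mathbb R^d$ with $1\le\dim V_i<d$. We write $\Pi_i$ for the orthogonal projection onto $V_i$.

$\mathcal A_3$. ***Sporadic reports***: At time $t$, a worker $i_t$ is drawn uniformly and a sample $X_t\sim P$ is drawn, independently of each other and of the past. An honest worker reports $Y_t=\Pi_{i_t}X_t$. An adversarial worker reports anything, and may know $P$ and the whole history.

We call $(V_1,\dots,V_N;m)$ a *system*. The measurements of Thoppe et al. [2024] are the *scalar* case $V_i=\operatorname{span}(a_i)$.

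Write $Pf=\int f\,dP$, and let $\|\nu\|$ be the total variation norm of a signed measure. A *form* is a real homogeneous polynomial, and $\|p\|_V$ is the maximum of $|p|$ over unit vectors in $V$. Let $E_k(f;K)$ be the uniform distance on $K$ from $f$ to the polynomials of degree less than $k$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and on the smoothness $s$ below.

**Goals**: A statistic $\Psi$, mapping $\mathcal P$ to a Euclidean space, is *learnable* if some sequence of estimators converges in probability to $\Psi(P)$ for every $P$ and every adversary. For continuous $f$, let
$$e_n(f):=\inf_{\hat z}\ \sup_{P,\ \text{adversary}}\mathbb E|\hat z-Pf|,$$
where $\hat z$ uses $n$ reports.

For an integer $s\ge1$, let $\mathcal F_s$ consist of the continuous functions on $\mathbb R^d$ whose weak partial derivatives of orders $0,\dots,s$ are bounded by $1$. The optimal excess risk is
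$$R_s(n):=\sup_{\ell}\ \inf_{\hat w}\ \sup_{P,\ \text{adversary}}\mathbb E\Big[P\ell(\hat w,\cdot)-\inf_wP\ell(w,\cdot)\Big].$$
The first supremum is over losses, on any parameter set, with $\ell(w,\cdot)\in\mathcal F_s$ for all $w$.

Two objects govern these goals. Let $\mathcal H_k(V_i)$ be the forms of degree $k$ on $\mathbb R^d$ that depend only on $\Pi_ix$. The *robust polynomials* are
$$\mathcal M:=\bigoplus_{k\ge0}\mathcal M_k,\qquad \mathcal M_k:=\bigcap_{|T|=N-2m}\ \sum_{i\in T}\mathcal H_k(V_i).\tag{1}$$
For $\delta\in[0,1)$, the *robust degree* $\kappa(\delta)$ is the least degree of a form $p$ such that
$$\|p\|_{\mathbb R^d}=1\quad\text{and}\quad\|p\|_{V_i}\le\delta\ \text{ for all but at most }2m\text{ workers}.\tag{2}$$
Taking a product of linear forms, and then a power of $p$, shows that
$$1\le\kappa(\delta)\le N,\qquad\kappa(\delta^j)\le j\,\kappa(\delta)\quad(j=1,2,\dots).\tag{3}$$

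**Algorithm**: Let $G_j$ be the Gegenbauer polynomial of degree $j$ and index $d/2$, normalized by $G_j(1)=1$. It has the parity of $j$, and $|G_j|\le1$ on $[-1,1]$. Algorithm 1 keeps per-worker averages like those of Thoppe et al. [2024], but of polynomials of the reports.

> **Algorithm 1: Robust moment matching**
>
> **Input**: horizon $n$ and degree bound $k$. Initialize all $y_{ij}$ to $0$.
>
> **For** $t=1,\dots,n$: receive $Y_t$ from worker $i=i_t$, and replace it by $0$ if it is not in $V_i\cap B$. For each $j<k$, update the polynomial $y_{ij}(\theta)\leftarrow y_{ij}(\theta)+\frac Nn G_j(\theta^\top Y_t)$.
>
> **Decode**: choose $\hat P\in\mathcal P$ and a set $H$ of $N-m$ workers that minimize, to within $1/n$,
> $$\max_{i\in H}\ \max_{j<k}\ \max_{\theta\in V_i,\ \|\theta\|=1}\Big|y_{ij}(\theta)-\int G_j(\theta^\top x)\,d\hat P(x)\Big|.$$

Approximate minimizers are always taken from a countable dense set, so they are measurable.

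**Main results**: We begin with exact learning.

**Theorem 2.1.** *A weakly continuous statistic $\Psi$ is learnable if and only if $\Psi(P)=\Psi(P')$ whenever $Pf=P'f$ for all $f\in\mathcal M$. For a fixed system and $f\in\mathcal M$, we have $e_n(f)=O(1/\sqrt n)$. If no nonzero vector lies in more than $2m$ of the $V_i$, then $\mathcal M_k=\{0\}$ for all $k\ge N-2m$.*

The last hypothesis holds for any matrix with pairwise nonparallel rows as soon as $m\ge1$. A single adversary then leaves only finitely many moments to learn.

**Corollary 2.2.** *Let $\ell(w,x)$ be continuous and strongly convex in an unconstrained Euclidean parameter $w$, uniformly in $x\in B$, with $\nabla_w\ell$ jointly continuous. The risk minimizer $w(P)$ is learnable if and only if, for every $P$, the coordinates of $\nabla_w\ell(w(P),\cdot)$ lie in the uniform closure of $\mathcal M$ on $B$. Under the last hypothesis of Theorem 2.1, this closure is $\mathcal M$ itself.*

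Our central result concerns approximate learning.

**Theorem 2.3 (Rate for every system).** *For every system and every $n\ge\max\{2,N^2\}$,*
$$c\,\kappa(1/n)^{-s}\ \le\ R_s(n)\ \le\ C\,\kappa(1/n)^{-s}+Cn^{-1/(40d)}.\tag{4}$$
*The lower bound holds for all $n\ge2$, already for a loss that is linear in one scalar parameter. By (3), $R_s(n)=\Theta(\kappa(1/n)^{-s})$ when $n\ge\max\{2,N^{40ds}\}$.*

Next we optimize the system. Fix $1\le q<d$, and put $D=d-q$ and $M=\lfloor(N/d)^{1/D}\rfloor$. For each $j\in[d]$, fix a set $I_j\subseteq[d]\setminus\{j\}$ of $D$ coordinates. Define the $q$-dimensional subspaces
$$V_{j,z}:=\{x:x_l=z_lx_j\text{ for all }l\in I_j\},\qquad z\in\{-1+2/M,\ -1+4/M,\ \dots,\ 1\}^{I_j}.$$
The *grid design* assigns the labels $(j,z)$ to the workers as evenly as possible, so each label gets between $1$ and $2^D$ workers. If $N<d$, any $q$-dimensional subspaces may be used.

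**Theorem 2.4 (Best system).** *Let $n\ge2$ and $\Delta:=N^{-1/D}+(m/N)^{1/D}/\log n$. Every system with all $\dim V_i\le q$ has $\kappa(1/n)\le C/\Delta$. If $m\le0.49N$, the grid design has $\kappa(1/n)\ge c/\Delta$. Hence, if also $n\ge N^{40ds}$, the best excess risk over such systems is*
$$\Theta\left(\Big[N^{-1/D}+\frac{(m/N)^{1/D}}{\log n}\Big]^s\right).\tag{5}$$

The slow rate is not confined to a few bad losses. Call a system *$\tau$-spread* if every unit vector is within distance $\tau$ of at most $2m$ of the $V_i$.

**Theorem 2.5 (Individual functions).** *Let $f\in\mathcal F_1$.*

*(a) Let $\tau,\rho\in(0,1)$ and $n\ge3$. In any $\tau$-spread system, $\bar e:=e_n(f)+1/n$ satisfies*
$$E_{\lceil C\log n\rceil}(f;\rho B)\le C\,\bar e\log(2+1/\bar e),\qquad C=C(d,\tau,\rho).$$

*(b) Fix $\varepsilon\in(0,0.49]$. For all large $n$, the scalar grid design with $N=\lfloor\sqrt n\rfloor$ and $m=\lfloor\varepsilon N\rfloor$ is $\tau$-spread for some $\tau=\tau(d,\varepsilon)$, and*
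$$e_n(f)\le2E_{\lceil c\log n\rceil}(f;B)+Cn^{-1/20}.$$

On a closed ball, $E_k(f;\cdot)$ decays geometrically if and only if $f$ extends analytically to a neighborhood of the ball [Siciak, 1962]. Suppose we use one $\tau$-spread system for each $n$, with $\tau$ fixed. By (a), a rate $e_n(f)=O(n^{-\alpha})$ with $\alpha>0$ then forces $f$ to be real analytic in the open unit ball. Conversely, the systems in (b) give a polynomial rate for every $f$ that is analytic near $B$.

**Theorem 2.6 (Pairs suffice).** *Modify $\mathcal A_3$ so that a uniformly random pair of workers reports at each time, with the honest members measuring the same $X_t$. For the scalar grid design with $N\ge2$, $m\le0.49N$ and $n\ge N^4$,*
$$R_s(n)\le CN^{-s/(d-1)}+Cn^{-1/(40d)}.$$

**Remark 2.7.** *If $m\ge\varepsilon N$ for a fixed $\varepsilon>0$, Theorems 2.3 and 2.4 give $R_s(n)=\Omega((\log n)^{-s})$ for every system and every $N$. This needs both adversaries and one-at-a-time reports. The scalar grid design has a polynomial rate with $m=0$ and $N=\lfloor\sqrt n\rfloor$. It also has one with pairs, $N=\lfloor n^{1/4}\rfloor$ and $m\le0.49N$.*

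## 3 Proof of the main results

This section proves Theorem 2.3 in full and then outlines the remaining arguments. Their details are in Appendices A–D.

We start with a form of Le Cam's two-point argument.

**Lemma 3.1.** *Let $\nu$ be a signed measure on $B$ with $\nu(B)=0$ and $\|\nu\|\le1$. Suppose its marginals satisfy $\|\Pi_i\nu\|\le1/n$ outside a set $S$ of at most $2m$ workers. Then $e_n(f)\ge|\nu f|/4$ for continuous $f$, and $R_s(n)\ge|\nu f|/8$ for $f\in\mathcal F_s$.*

*Proof.* Add the same mass at the origin to $\nu_+$ and $\nu_-$ to get $P,P'\in\mathcal P$ with $P-P'=\nu$. Split $S$ into sets $S_1,S_2$ of size at most $m$. When the law is $P$, let $S_1$ be adversarial and report as if it were $P'$. When the law is $P'$, let $S_2$ be adversarial and report as if it were $P$.

Workers in $S$ behave identically in the two cases. The laws of $(i_t,Y_t)$ are therefore within total variation distance $1/(2n)$, and the laws of the transcripts are within $1/2$. So if two nonnegative error functions always sum to at least $a$, one of the two expected errors is at least $a/4$.

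For estimation, take $a=|\nu f|$. For learning, take $w\in[-1,1]$ and $\ell(w,x)=\frac w2\big(f(x)-\frac12(Pf+P'f)\big)$. The two excess risks then sum to $|\nu f|/2$. □

*Proof of the lower bound in (4).* Let $p$ satisfy (2) with $\delta=1/n$ and degree $k=\kappa(1/n)$. Pick a unit vector $\theta$ with $|p(\theta)|=1$.

We turn $p$ into a measure by repeated convolution, a standard way to build cutoffs [Hörmander, 1983]. Use the convention $\hat h(\xi)=\int h(x)e^{-\mathrm i\xi^\top x}dx$. Fix a smooth radial probability density $\beta$ supported in $B/2$. Let $u_0>0$ be a radius at which $\|u\||\hat\beta(u)|$ is largest. Put
$$F(\xi):=p(\xi)\,\hat\beta(\xi/k)^k,\qquad\xi_0:=ku_0\theta.$$
By homogeneity,
$$|F(\xi)|=|p(\xi/\|\xi\|)|\ k^k\big(\|\xi/k\|\,|\hat\beta(\xi/k)|\big)^k.$$
Hence $|F|\le|F(\xi_0)|$ everywhere, and $|F|\le|F(\xi_0)|/n$ on all but $2m$ of the $V_i$.

Define $h$ by
$$\hat h(\xi):=\frac{F(\xi)}{F(\xi_0)}\,\hat\beta(\xi-\xi_0).$$
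The function $\hat\beta(\xi/k)^k$ is the transform of a convolution of $k$ densities supported in $B/(2k)$. Multiplication by $p$ corresponds to differentiation. Thus $h$ is smooth and supported in $B$.

Since $\hat\beta$ decays rapidly, $\int_V|\hat\beta(\xi-\xi_0)|d\xi\le C$ for every subspace $V$, uniformly in $\xi_0$. Fourier inversion gives $|h|\le C$. The marginal of $h$ on $V_i$ has transform $\hat h|_{V_i}$, so its density is at most $C/n$ in modulus for all but $2m$ workers. Also $\int h=\hat h(0)=0$.

Finally, $\hat h(\xi_0)=1$ gives
$$\int\big[\operatorname{Re}h(x)\cos(\xi_0^\top x)+\operatorname{Im}h(x)\sin(\xi_0^\top x)\big]dx=1,$$
so one of the two terms is at least $1/2$. Let $\nu$ have density $c\operatorname{Re}h$ or $c\operatorname{Im}h$ accordingly. Let $f\in\mathcal F_s$ be the matching cosine or sine, divided by $(1+ku_0)^s$. Lemma 3.1 gives $R_s(n)\ge ck^{-s}$. □

For the upper bound, we show that Algorithm 1 recovers all moments below the robust degree.

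**Lemma 3.2.** *Let $n\ge\max\{2,N^2\}$ and $k=\min\{\kappa(n^{-1/10}),\lceil n^{1/(40d)}\rceil\}$. With probability at least $1-1/n$, Algorithm 1 satisfies*
$$|\hat Pf-Pf|\le2E_k(f;B)+Cn^{-1/20}\max_B|f|\quad\text{for all continuous }f.$$

*Proof.* Fix an honest $i$, a degree $j<k$ and a unit $\theta\in V_i$. Then $y_{ij}(\theta)$ is a sum of independent terms bounded by $N/n$. Its mean is $\int G_j(\theta^\top x)dP$, and its variance is at most $N/n\le n^{-1/2}$. By Bernstein's inequality, it deviates by more than $u$ with probability at most $2\exp(-c\sqrt n\min\{u,u^2\})$.

By Markov's inequality for polynomials, $G_j$ is $j^2$-Lipschitz on $[-1,1]$. The deviation is therefore $(N+1)k^2$-Lipschitz in $\theta$. Take a union bound over $i$, $j$ and nets of size $n^C$. With probability at least $1-1/n$, all honest deviations are at most $Cn^{-1/5}$. Assume this event.

The pair formed by $P$ and $N-m$ honest workers is a candidate in the decoding step. The chosen set $H$ contains at least $N-2m$ honest workers. On each of their subspaces,
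$$p_j(\theta):=\int G_j(\theta^\top x)\,d(\hat P-P)(x)$$
is therefore at most $Cn^{-1/5}$ in modulus at unit vectors.

By parity, $p_j$ agrees on the unit sphere with a form of degree $j$. Since $j<\kappa(n^{-1/10})$, no multiple of that form satisfies (2) with $\delta=n^{-1/10}$. It follows that
$$\max_{\|\theta\|=1}|p_j(\theta)|\le Cn^{-1/10}\qquad(j<k).\tag{6}$$

We now use the ridge expansion on the ball [Petrushev, 1998]. Let $U$ be uniform on $B$, and let $\Theta$ be independent and uniform on the unit sphere. Every polynomial $g$ of degree less than $k$ satisfies
$$g(x)=\sum_{j<k}\Big(1+\frac{2j}d\Big)\binom{j+d-1}{j}^2\,\mathbb E\big[g(U)G_j(\Theta^\top U)G_j(\Theta^\top x)\big].$$
The coefficients sum to at most $k^{2d}\le Cn^{1/20}$. By (6), $|\hat Pg-Pg|\le Cn^{-1/20}\max_B|g|$. Apply this to a best approximation $g$ of $f$, which has $\max_B|g|\le2\max_B|f|$. □

*Proof of the upper bound in (4).* Jackson's theorem states that $E_k(f;B)\le Ck^{-s}$ for $f\in\mathcal F_s$ [Timan, 1963]. By (3), $\kappa(n^{-1/10})\ge\kappa(1/n)/10$. Let $\hat w$ minimize $\hat P\ell(w,\cdot)$ to within $1/n$. Its excess risk is at most $2\sup_{f\in\mathcal F_s}|\hat Pf-Pf|+1/n$, and never more than $2$. Lemma 3.2 completes the proof. □

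We now outline the other proofs.

- For Theorem 2.1, the difficulty is that two laws with the same robust moments may differ at every worker, so no single attack confuses them. After smoothing, we connect them by a finite chain of laws in which each step changes at most $2m$ marginals.
- For Theorem 2.4, we show that a form cannot be small on half of the grid points near its maximum.
- For Theorem 2.5, we split $f$ into a nearly polynomial part and high-frequency pieces. Each piece is almost invisible to all but $2m$ workers.
- For Theorem 2.6, we show that every direction is close to a plane spanned by two surviving workers.

## 4 Illustrations

**Network tomography.** The $7\times4$ matrix used by Thoppe et al. [2024] has rows $(2,b)$ with $b\in\{0,1\}^3\setminus\{0\}$. Consider these measurements of $X\in B\subset\mathbb R^4$, with $m=1$. A plane contains at most four vertices of the cube, so any five rows span $\mathbb R^4$. Hence $\mathcal M_1$ contains all linear forms.

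For $k\ge2$, the seven forms $(2x_0+b^\top x)^k$ are linearly independent. To see this, differentiate a relation $k-2$ times in $x_0$. Its coefficients $c_b$ then annihilate all polynomials of degree at most two on $\{0,1\}^3$. They must be proportional to $(-1)^{b_1+b_2+b_3}$, and they vanish because the vertex $0$ is absent.

It follows that $\mathcal M_k=\{0\}$ for $k\ge2$. For this matrix, the learnable continuous statistics are exactly the continuous functions of $\mathbb EX$.

**VFL with unaligned samples.** If each $V_i$ is a coordinate subspace, $\mathcal M$ is spanned by the monomials whose variables are held jointly by at least $2m+1$ parties. Raw features are thus protected only by replication. Mixing features does better. With $\binom{d+k-1}{k}+2m$ generic scalar workers, every moment of degree $k$ is learnable, since that many generic $k$-th powers, less any $2m$, span all forms of degree $k$.

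**Three losses.** Fix a linear predictor. Its expected squared loss can be estimated at rate $n^{-1/2}$ with a fixed number of generic workers. In the systems of Theorem 2.5(b), its expected logistic loss has a polynomial rate, because that loss is analytic. For the hinge $f(x)=\max\{x_1,0\}$, we have $E_k(f;\rho B)=\Theta(1/k)$ [Bernstein, 1914]. In the same systems, for large $n$ and with constants depending on $d$ and $\varepsilon$,
$$\frac{c}{\log n\,\log\log n}\le e_n(f)\le\frac C{\log n}.$$

## 5 Conclusions and future directions

With sporadic linear measurements of bounded data, exact learning against adversaries reduces to estimating the moments in (1). For $n$ at least a power of $N$, the accuracy of approximate learning is set by the robust degree. A constant fraction of adversaries makes this accuracy logarithmic in $n$, and pairwise synchronization removes that cost.

Three limitations remain. The constants depend on $d$, and the decoding step is an exhaustive search. The bounds in (4) need not match when $n$ is small relative to $N$. Finally, the lower bounds allow dependent coordinates, so they do not apply to tomography with independent link delays. Efficient online decoding for the pairwise model is a natural next problem.

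## A Detailed proofs for exact learning

Throughout this appendix, $T$ ranges over sets of $N-2m$ workers. Call $P,P'$ *confusable* if $\Pi_iP=\Pi_iP'$ for all $i$ in some $T$. The attack in Lemma 3.1 then makes the transcripts identically distributed. A learnable statistic is therefore constant on confusable pairs.

**A smoothing operator.** Identify functions on $B$ with functions on the sphere $S^d\subset\mathbb R^{d+1}$ that are even in the last coordinate. Let $\sigma$ denote the uniform probability on $S^d$, and also its image on $B$. Let $\mathrm{Pol}_k$ be the polynomials on $B$ of degree at most $k$, with the inner product of $L^2(\sigma)$. Put
$$\mathrm{Pol}_k(T):=\sum_{i\in T}\sum_{j\le k}\mathcal H_j(V_i).$$
These spaces are graded, so their intersection over $T$ is $\mathcal M\cap\mathrm{Pol}_k$.

For a subspace $V\subseteq\mathbb R^d$, let $O_V$ be the group of orthogonal maps of $\mathbb R^{d+1}$ that fix $V$ pointwise. Averaging a polynomial over $O_V$ gives a polynomial in $\Pi_Vy$ and $\|y\|^2-\|\Pi_Vy\|^2$. On $S^d$, this average is the conditional expectation given $\Pi_Vy$. Consequently,
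$$\text{conditioning on }\Pi_Vy\text{ maps polynomials of degree}\le k\text{ to polynomials of degree}\le k\text{ in }\Pi_Vy.\tag{7}$$

Define $\mathcal L_kf(y):=c_k\int(1+y^\top z)^kf(z)\,d\sigma(z)$, with $c_k$ chosen so that $\mathcal L_k1=1$. This operator is positive and self-adjoint. Its kernel concentrates at $z=y$, so $\mathcal L_kf\to f$ uniformly for continuous $f$. It also commutes with every $O_V$. Applying (7) with $V=\mathbb R^d$ and with $V=V_i$ gives
$$\mathcal L_k\,C(B)\subseteq\mathrm{Pol}_k,\qquad\mathcal L_k\mathcal M\subseteq\mathcal M\cap\mathrm{Pol}_k.\tag{8}$$

*Proof of Theorem 2.1.*

**Necessity.** Let $\Psi$ be learnable, and let $P,P'$ agree on $\mathcal M$. Define
$$P_kf:=(1-1/k)\,P(\mathcal L_kf)+\sigma f/k,$$
and define $P'_k$ likewise. These laws converge weakly to $P$ and $P'$. They have $\sigma$-densities $u,u'\in\mathrm{Pol}_k$ that are at least $1/k$.

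By (8), $u'-u$ is orthogonal to $\bigcap_T\mathrm{Pol}_k(T)$. In finite dimensions, the orthogonal complement of an intersection is the sum of the complements. Therefore
$$u'-u=\sum_Th_T,\qquad h_T\in\mathrm{Pol}_k,\quad h_T\perp\mathrm{Pol}_k(T).$$
For $i\in T$, the conditional expectation of $h_T$ given $\Pi_ix$ lies in $\mathrm{Pol}_k(T)$ by (7). It is thus orthogonal to $h_T$, and hence zero. So $h_T\sigma$ has zero marginal on every $V_i$ with $i\in T$.

Starting from $u$, add $h_T/J$ for each $T$ in turn, and perform this sweep $J$ times. The process ends at $u'$. Every intermediate function is within $\sum_T\max_B|h_T|/J$ of the segment from $u$ to $u'$. For large $J$, all of them are probability densities, and consecutive ones are confusable. Hence $\Psi(P_k)=\Psi(P'_k)$. Let $k\to\infty$.

**Sufficiency.** Choose $Q_n\in\mathcal P$ and a set $H_n$ of $N-m$ workers to minimize, within $1/n$, the largest Wasserstein distance over $i\in H_n$ between $\Pi_iQ_n$ and worker $i$'s empirical law. Almost surely, the honest empirical laws converge, so this minimum tends to zero.

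By compactness, every subsequence has a further subsequence on which $H_n$ is constant and $Q_n$ converges weakly to some $Q$. The marginals of $Q$ and $P$ agree at the honest members of that set, of which there are at least $N-2m$. Hence $Q$ and $P$ agree on $\mathcal M$, and $\Psi(Q)=\Psi(P)$. Thus $\Psi(Q_n)\to\Psi(P)$ almost surely.

**Rate.** Let $f\in\mathcal M$. For each $T$, write $f=\sum_{i\in T}g_{T,i}\circ\Pi_i$ and put
$$z_T:=\frac Nn\sum_{t:\,i_t\in T}g_{T,i_t}(Y_t).$$
The quantity $\zeta:=\max_{T\cap\mathcal A=\emptyset}|z_T-Pf|$ has expectation $O(1/\sqrt n)$. Choose $\hat z$ and a set $H$ of size $N-m$ to minimize $\max_{T\subseteq H}|\hat z-z_T|$. The minimum is at most $\zeta$, and $H$ contains an honest $T$. So $|\hat z-Pf|\le2\zeta$.

**Degree bound.** We differentiate away one worker at a time, as in the Darmois–Skitovich theorem [Kagan et al., 1973]. For hyperplanes, the following claim is a known fact about products of linear forms [Tohăneanu, 2010].

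*Suppose every nonzero vector lies outside at least $a$ members of a family of subspaces. Suppose a polynomial $f$ is killed by $\partial_{u_1}\cdots\partial_{u_a}$ whenever the $u_l$ are orthogonal to $a$ distinct members, respectively. Then $\deg f<a$.*

For $a=0$, the hypothesis says $f=0$. For $a\ge1$, let $u$ be orthogonal to one member. Removing that member and applying induction gives $\deg\partial_uf<a-1$. Such vectors $u$ span $\mathbb R^d$, because the members intersect in $\{0\}$. The claim follows.

Every $f\in\mathcal M$ satisfies the hypothesis with $a=N-2m$. □

*Proof of Corollary 2.2.* Strong convexity bounds $\|w(P')-w(P)\|$ by a constant times $\|P'\nabla_w\ell(w(P),\cdot)\|$. This shows that $w$ is weakly continuous. It also shows that, under the stated condition, $w(P')=w(P)$ whenever $P,P'$ agree on $\mathcal M$. Theorem 2.1 then gives learnability.

Conversely, let $w$ be learnable. Suppose first that $P\ge a\sigma$ for some $a>0$, and let $g$ be a coordinate of $\nabla_w\ell(w(P),\cdot)$. Take $h\in\mathrm{Pol}_k$ orthogonal to $\mathcal M\cap\mathrm{Pol}_k$. For small $t>0$, (8) shows that $P+t(\mathcal L_kh)\sigma$ is a probability measure that agrees with $P$ on $\mathcal M$. It has the same minimizer, so
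$$0=\int g\,\mathcal L_kh\,d\sigma=\int h\,\mathcal L_kg\,d\sigma.$$
Thus $\mathcal L_kg\in\mathcal M$, and $g$ is the uniform limit of these polynomials. For general $P$, apply this to $(1-a)P+a\sigma$ and let $a\to0$. □

## B Detailed proof of Theorem 2.4

We use a theorem of Banach [1938]: the symmetric multilinear map associated with a form $p$ has norm $\|p\|_{\mathbb R^d}$. We also need a discrete inequality of Remez type.

**Lemma B.1.** *For each $D$ and $\eta\in(0,1]$ there is $C_0\ge1$ with the following property. Let $Q$ be a polynomial on $\mathbb R^D$ of degree at most $r$, where $r\ge1$, and let $J\ge C_0r$. If $|Q|\le1$ on a fraction $\eta$ of $\{1/J,2/J,\dots,1\}^D$, then $|Q|\le C_0^r$ on $[0,1]^D$.*

*Proof.* Let $D=1$. Taking every $\lfloor\eta J/(r+1)\rfloor$-th good point gives $r+1$ nodes with gaps at least $g=\eta/(4r)$. Lagrange interpolation yields
$$|Q|\le\sum_{j=0}^r\frac{g^{-r}}{j!\,(r-j)!}\le(8e/\eta)^r.$$
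For $D>1$, at least a fraction $\eta/2$ of the slices with fixed first coordinate have a fraction $\eta/2$ of good points. Bound $Q$ on these slices by induction, and then interpolate in the first coordinate. □

*Upper bound on $\kappa$.* The forms of degree $k$ have dimension at least $ck^{d-1}$. Vanishing on all the $V_i$ imposes at most $N(k+1)^{q-1}$ linear conditions. Hence $\kappa(1/n)\le CN^{1/D}$.

Now let $m\ge1$. A uniformly random unit vector is within distance $\tau$ of a given $V_i$ with probability at most $C\tau^D$. For $\tau=c(m/N)^{1/D}$, some unit $\theta$ is therefore within distance $\tau$ of at most $2m$ subspaces. Unit vectors $x$ in the other subspaces satisfy $|\theta^\top x|\le\sqrt{1-\tau^2}$.

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial. On the sphere, $\mathrm{Ch}_k(\theta^\top x/\sqrt{1-\tau^2})$ agrees with a form of degree $k$. It has modulus at most $1$ on those other subspaces, and its value at $\theta$ is at least $e^{\tau k}/2$. So $\kappa(1/n)\le\lceil\log(2n)/\tau\rceil$. The two bounds together give $\kappa(1/n)\le C/\Delta$.

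*Lower bound for the grid.* By (3), it suffices to prove the following for $\delta$ below a small constant: every form $p$ satisfying (2) has degree
$$k\ge c\min\Big\{M,\ \frac{M\log(1/\delta)}{(m+1)^{1/D}}\Big\}.\tag{9}$$
We may assume $k\le c_0M$ and $M\ge J_0$, for a small constant $c_0$ and a large integer constant $J_0$.

Call a label *quiet* if $|p(x)|\le\delta\|x\|^k$ on its subspace. At most $2m$ labels are not quiet, and at least $0.02N/2^D$ labels are quiet. Put $J=\max\{J_0,\lceil(4m)^{1/D}\rceil\}$.

**Case 1: $J\le M$.** Take a unit $\theta$ with $|p(\theta)|=1$. Let $\theta_j$ be its coordinate of largest modulus, and put $x^*=\theta/\theta_j$. Then $x^*\in[-1,1]^d$ and $\|x^*\|\ge1$.

In the coordinates $I_j$, choose a cube of side $2J/M$ that contains $x^*$ and a block of $J^D$ grid points. Parametrize it affinely as $x(u)$, $u\in[0,1]^D$, keeping the other coordinates equal to those of $x^*$. Do this so that the block corresponds to $\{1/J,\dots,1\}^D$. Put
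$$Q(u):=p(x(u))/\|x^*\|^k,\qquad L:=1+2\sqrt D\,kJ/M.$$
Then $k\|x(u)-x^*\|\le L$, and $|Q|=1$ at the point corresponding to $x^*$. At least half of the block is quiet, and there $|Q|\le\delta e^L$.

By Banach's theorem, the term of degree $l$ in the Taylor expansion of $Q$ about that point is at most $L^l/l!$ on the cube. Let $C_0$ be the constant of Lemma B.1 for $\eta=1/2$, and truncate at degree $r=\lceil4eC_0L\rceil$. The truncation error is at most $\omega:=(4C_0)^{-r}$.

Our choices of $c_0$ and $J_0$ ensure $J\ge C_0r$. Applying the lemma to the truncation gives
$$1-\omega\le C_0^r(\delta e^L+\omega).$$
Since $\omega\le C_0^r\omega\le1/4$, we obtain $\log(1/\delta)\le CL$. For small $\delta$, this implies $k\ge cM\log(1/\delta)/J$, which gives (9).

**Case 2: $J>M$.** Now $4m>M^D$. For some $j$, a constant fraction of the labels $(j,z)$ is quiet. Fix $x_j=1$ and any values in $[-1,1]$ for the remaining coordinates outside $I_j$. Lemma B.1, applied to the whole grid with degree $k\le c_0M$, gives $|p|\le C^k\delta$ on the face $x_j=1$ of $[-1,1]^d$.

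The absolute coefficients of a polynomial of degree at most $k$ sum to at most $C^k$ times its maximum on the cube. The restriction of $p$ to this face has the same coefficients as $p$. Hence $1\le C^k\delta$, so $k\ge c\log(1/\delta)$, which again gives (9).

Formula (5) now follows from Theorem 2.3. □

## C Detailed proof of Theorem 2.5

*Proof of (a).* Constants here may depend on $d,\tau,\rho$. We use a directional Littlewood–Paley decomposition with a Gaussian window. Put
$$L=\log n,\qquad a=(1-\rho)^{-2},\qquad W(x)=e^{-aL\|x\|^2},\qquad\lambda_0=32aL/\tau^2.$$

Let $\hat\Phi$ be smooth and radial, equal to $1$ on $B$ and to $0$ outside $2B$. Choose a finite, smooth, even partition of unity $(\omega_j)$ on the unit sphere, with $\omega_j$ supported within distance $\tau/2$ of a pair of unit vectors $\pm\theta_j$. Define real, even Schwartz functions $K_j$ by
$$\hat K_j(\xi)=\big(\hat\Phi(\xi/2)-\hat\Phi(\xi)\big)\,\omega_j(\xi/\|\xi\|).$$
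For any kernel $K$, write $K^\lambda(x)=\lambda^dK(\lambda x)W(x)$. Then
$$\Phi^{2\lambda}-\Phi^\lambda=\sum_jK_j^\lambda.\tag{10}$$

**Step 1: high-frequency pieces are small.** We claim that
$$|(K_j^\lambda*f)(x_0)|\le C\bar e\qquad\text{for }\lambda\ge\lambda_0,\ x_0\in\rho B.\tag{11}$$
Let $\mu$ have density $K_j^\lambda(x-x_0)$. Then $\|\mu\|\le C$. Its variation outside $B$ is at most $C/n$, since $W(x-x_0)\le1/n$ there.

All but $2m$ workers have $\operatorname{dist}(\theta_j,V_i)>\tau$. Fix such a worker. The support of $\hat K_j(\cdot/\lambda)$ has volume at most $C\lambda^d$ and distance at least $\tau\lambda/2$ from $V_i$. Multiplication by $W$ convolves the transform with the density of $\mathcal N(0,2aLI)$. Therefore
$$\int_{V_i}|\hat\mu|\le C\lambda^d\exp\Big(-\frac{\tau^2\lambda^2}{16aL}\Big)\le C\lambda^de^{-2\lambda}\le C/n.$$
So $\Pi_i\mu$ has density at most $C/n$ in modulus.

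Let $\nu$ be the restriction of $\mu$ to $B$. Its marginal is supported in $V_i\cap B$ and differs from that of $\mu$ by at most $C/n$ in norm. Hence $\|\Pi_i\nu\|\le C/n$, and in particular $|\nu(B)|\le C/n$. Subtract the mass $\nu(B)$ at the origin, scale by a small constant, and apply Lemma 3.1. This proves (11).

**Step 2: summing the pieces.** The function $f$ is bounded and Lipschitz, $\int\Phi=1$, and $1-W(x)\le aL\|x\|^2$. For $\lambda\ge\lambda_0$, these facts give
$$|\Phi^\lambda*f-f|\le C(1/\lambda+L/\lambda^2)\le C/\lambda.$$
Take $\lambda=2^t\lambda_0$ with $t=\lceil\log_2(2+1/\bar e)\rceil$. By (10) and (11), the function $g:=\Phi^{\lambda_0}*f$ satisfies
$$|f-g|\le C\bar e\log(2+1/\bar e)\quad\text{on }\rho B.$$

**Step 3: $g$ is nearly a polynomial.** Fix a unit vector $v$. By Bernstein's inequality for band-limited functions, the $l$-th derivative of $\lambda_0^d\Phi(\lambda_0x)$ along $v$ has $L^1$ norm at most $C(2\lambda_0)^l$. Gaussian moments give $|\partial_v^lW|\le(2aLl)^{l/2}$. By the Leibniz rule,
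$$|\partial_v^rg|\le C\big(2\lambda_0+\sqrt{2aLr}\big)^r.$$
Take $r=\lceil C_1L\rceil$ with $C_1$ large. The right side divided by $r!$ is then at most $Ce^{-r}\le C/n$. So the Taylor polynomial of $g$ at $0$, of degree less than $r$, is within $C/n$ of $g$ on $B$. Together with Step 2, this proves (a). □

*Proof of (b).* For each $j$, the grid points $z$ whose lines pass within distance $\tau$ of a given unit vector form a set of diameter at most $C\tau$. The number of corresponding workers is at most $C(\tau M+1)^{d-1}$. This is at most $2m$ for small $\tau=\tau(d,\varepsilon)$ and large $n$.

By Theorem 2.4 and (3), the degree bound in Lemma 3.2 is at least $c\log n$. That lemma gives the bound on $e_n(f)$. □

## D Detailed proof of Theorem 2.6

The excess risk is at most $2$, so we may assume that $M$ is large.

**Lemma D.1.** *In the scalar grid design, let $T$ contain at least $0.02N$ workers. Every unit vector $\theta$ is within distance $C/M$ of $V_i+V_{i'}$ for some $i,i'\in T$.*

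*Proof.* For some $j$, the workers in $T$ carry at least $cM^{d-1}$ distinct labels $(j,z)$. The corresponding unit vectors with positive $j$-th coordinate are $c/M$-separated. Write each of them as $\theta\cos\phi+u\sin\phi$, where $\phi\in[0,\pi]$ and $u\perp\theta$ is a unit vector.

Cover the possible values of $u$ by $CM^{d-2}$ sets of diameter $1/M$. One set accounts for at least $cM$ of the vectors. Fix $u_0$ in it. Each of these vectors is within $1/M$ of $b(\phi):=\theta\cos\phi+u_0\sin\phi$.

By separation, an interval of length $1/M$ contains the angles of at most $C$ of the vectors. Since there are $cM$ vectors, two of them have angles with $|\sin(\phi'-\phi)|\ge c$. Finally,
$$\theta=\frac{b(\phi)\sin\phi'-b(\phi')\sin\phi}{\sin(\phi'-\phi)}.$$
Replacing $b(\phi)$ and $b(\phi')$ by the two actual vectors changes the right side by at most $C/M$. □

An honest pair reveals the projection of $X_t$ onto $V_i+V_{i'}$. Run Algorithm 1 with one family of averages per pair, using this subspace and the weight $\binom N2/n$. In the decoding step, take the maximum over all pairs inside $H$. Use $k=\min\{\lceil c_1M\rceil,\lceil n^{1/(40d)}\rceil\}$ for a small constant $c_1$.

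There are at most $\sqrt n$ pairs, so the concentration argument of Lemma 3.2 applies unchanged. With probability at least $1-1/n$, the forms $p_j$ in that proof satisfy
$$\|p_j\|_{V_i+V_{i'}}\le Cn^{-1/5}$$
for all pairs in $T=H\setminus\mathcal A$. Here $|T|\ge N-2m\ge0.02N$.

By Banach's theorem, $p_j$ is $j\|p_j\|_{\mathbb R^d}$-Lipschitz on $B$. Apply Lemma D.1 at a unit vector where $|p_j|$ is largest. For $j<k$, some pair in $T$ has
$$\|p_j\|_{V_i+V_{i'}}\ge(1-Cj/M)\,\|p_j\|_{\mathbb R^d}\ge\tfrac12\|p_j\|_{\mathbb R^d}.$$
Thus (6) holds. The remainder of the proofs of Lemma 3.2 and of the upper bound in (4) gives $R_s(n)\le Ck^{-s}+Cn^{-1/20}$. Since $M=\Theta(N^{1/(d-1)})$, this is the claimed bound. □
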